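# Undecidability of the Progress Behavior of Newton's Method and of the Cost Ratio of a Newton-PCG Like Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhong's Newton-PCG like algorithm chooses its number of PCG steps from the observed progress of Newton's method. Its cost ratio $\eta$ against Newton's method is below 1 when an upper exponent $\alpha_h$ for this progress is below a critical value $b_0(n)$. We show that no verifiable condition can be both necessary and sufficient for $\eta<1$. In each dimension $n\ge 31$ we construct strongly convex rational polynomials $F_0+4^{-\nu}F_1$, $\nu=0,1,\dots$, for which either $\eta=O(1/\ln n)$ or $\eta=1$, and recognizing the first case is $\Pi^0_2$-complete. For all large $n$ these polynomials have $\alpha_h\le b_0(n)+4$. The underlying result concerns Newton's method itself. In each dimension $n\ge6$, it is $\Pi^0_2$-complete to decide whether all nonterminating Newton sequences converging to the minimizer of a strongly convex polynomial with finite $\alpha_h$ have Q-order two. The results assume exact arithmetic and, like the definition of $\eta$, concern all starting points rather than typical ones.

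**Key words:** Newton's method, Preconditioned conjugate gradient method, Order of convergence, Undecidability

## 1 Introduction

Consider the local solution of

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

and write $N(x)=x-\nabla^2f(x)^{-1}\nabla f(x)$ for the Newton mapping. Norms are Euclidean unless marked otherwise. We use the three assumptions of Zhong [13].

**Assumption 1.** The Hessian of $f$ is positive definite at a minimizer $x^*$.

**Assumption 2.** The Hessian is Lipschitz continuous near $x^*$.

**Assumption 3.** There are exponents $\alpha_h\ge\alpha_l\ge2$ and constants $M_l\ge M_h>0$ such that, near $x^*$,

$$M_h\|x-x^*\|^{\alpha_h}\le\|N(x)-x^*\|\le M_l\|x-x^*\|^{\alpha_l}. \tag{1.2}$$

A Newton-PCG like algorithm follows each exact Newton step by several steps of the preconditioned conjugate gradient (PCG) method, which reuse its factorization. Deng and Wang [3] proved that this saves arithmetic when Newton's method is precisely quadratically convergent, that is, when $\alpha_l=\alpha_h=2$. Zhong [13] pointed out that this hypothesis is restrictive and hard to check, and let the number of PCG steps depend on the progress of the last exact step. The cost ratio $\eta$ of that algorithm against Newton's method satisfies

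$$\eta\le u^*(n,\alpha_h)<1\qquad\text{if }\ \alpha_h<b_0(n). \tag{1.3}$$

These quantities are defined in Section 5. One has $u^*(n,2)=O(1/\ln n)$ and $b_0(n)\sim\sqrt{n/12}$. For a related algorithm, Deng, Zhang and Zhong [4] showed under standard assumptions that a ratio of approximate efficiency measures grows at least like $\ln n/\ln2$.

This paper asks how far the hypothesis in (1.3) can be weakened. We restrict attention to very regular problems. Call $f$ *admissible* if it is a polynomial with rational coefficients such that

- $\nabla f(0)=0$ and $\nabla^2f(0)=I$;
- $\nabla^2f(x)\succeq\frac12I$ for all $x$;
- (1.2) holds with $x^*=0$, $\alpha_l=2$ and an integer $\alpha_h$, which is given with $f$.

Admissibility is decidable by Tarski's theorem [12], and it implies Assumptions 1–3. A *Newton sequence* will mean an infinite sequence $x^{k+1}=N(x^k)$ of nonzero points converging to $0$. Its Q-order is $\liminf\ln\|x^{k+1}\|/\ln\|x^k\|$, which is at least 2.

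We prove two results.

1. For each fixed $n\ge6$, deciding whether all Newton sequences of an admissible $f$ have Q-order 2 is $\Pi^0_2$-complete (Theorem 4.2). It is therefore exactly as hard as deciding whether a program halts on every input.
2. For each fixed $n\ge31$, it is undecidable whether $\eta\le u^*(n,2)$ or $\eta=1$, even within a one-parameter family of admissible polynomials for which one of the two holds (Theorem 5.2). These are all the dimensions in which the algorithm of [13] takes PCG steps. For large $n$ the family has $\alpha_h\le b_0(n)+4$.

Consequently, every verifiable sufficient condition for $\eta<1$ misses problems on which the algorithm achieves the full saving guaranteed in the precisely quadratic case. For large $n$, this happens within an additive constant of the threshold in (1.3).

The closest earlier results that we know concern convergence rather than its order. The set of good starting points of Newton's method can be undecidable in the real number model [2]. Korda [8] and Shevchenko, Liu and Liu [11] recently proved that stability problems for polynomial vector fields are undecidable. In our setting the solution is nondegenerate, and every nearby starting point converges at least quadratically.

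The mortality problem used below goes back to Hooper [5]. Its use for piecewise affine dynamics is due to Blondel et al. [1], and its $\Pi_2^0$-completeness for counter machines to Kurtz and Simon [9]. Simulating machines by piecewise affine maps is classical (see e.g. [7]), as are the shadowing and covering arguments of Section 4. The new ingredient is the realization of a machine inside the Newton mapping at a nondegenerate minimizer. The errors of a fast sequence carry the registers, and an illegal instruction releases a quadratically convergent component that eventually dominates.

## 2 A decision problem for register machines

Let $\mathbb N=\{0,1,\dots\}$. A *machine* $\mathcal M$ with $d$ registers is a list of transitions $j=1,\dots,J$. Transition $j$ consists of a vector $\Delta_j\in\mathbb Z^d$ and sets $I_{j1},\dots,I_{jd}\subset\mathbb N$ with $I_{ji}+\Delta_{ji}\subset\mathbb N$. Each $I_{ji}$ is either a singleton or $\{1,2,\dots\}$. An *infinite computation* is a sequence $(j_k,c^k)_{k\ge0}$ with

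$$c^k_i\in I_{j_ki}\quad(1\le i\le d),\qquad c^{k+1}=c^k+\Delta_{j_k}.$$

The machine is *mortal* if it has no infinite computation, whatever $c^0$ is. A counter program with $d-1$ counters is such a machine: one register holds the instruction number, and each instruction gives at most one transition for each pattern of zero and nonzero counters.

A set $S\subset\mathbb N$ is $\Pi^0_2$ if $S=\{\nu:\forall m\,\exists k\ R(\nu,m,k)\}$ for a decidable relation $R$. Neither a $\Pi^0_2$-complete set nor its complement is recursively enumerable. The next lemma is a version of the result of [9]. We include a proof because we need its dependence on $\nu$.

**Lemma 2.1** *For every $\Pi^0_2$ set $S$ there is a computable sequence of machines $\mathcal M_\nu$ with $d=3$ such that $\mathcal M_\nu$ is mortal if and only if $\nu\in S$. With $d=4$, one can also arrange that certain entries $\Delta_{ji}$ equal $\nu$ and all other data are independent of $\nu$.*

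*Proof.* Counter programs compute all partial recursive functions [10]. Hence there is a counter program $U$ such that $\nu\in S$ if and only if $U$ halts on $(\nu,m)$ for every $m$. Add counters for $m$, a budget and a clock, and a scratch counter for copying. Let $V_\nu$ repeat the following round.

1. Empty all counters except $m$ and the budget.
2. Load $(\nu,m)$ into $U$, increase the budget by one, and copy it to the clock.
3. Run $U$, decreasing the clock at each step. Stop if $U$ halts, and start a new round if the clock is exhausted.

Each loop within a round drains a counter. So from any configuration, $V_\nu$ either stops or reaches the start of a round. From there it runs forever if and only if $U$ does not halt on $(\nu,m)$. Thus $V_\nu$ is mortal exactly when $\nu\in S$.

Now apply Minsky's reduction to two counters [10]. The first counter holds $Z-1$, where the exponents of the first few primes in $Z\ge1$ are the counters of $V_\nu$. Other prime factors are ignored. Each instruction becomes a subroutine that empties the second counter and then multiplies $Z$ by a prime, or divides it by that prime if possible. A subroutine is a finite succession of loops, each draining a counter, so it ends from any configuration. Every $Z$ codes a counter vector, and every counter vector has a code. Hence mortality is preserved.

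Loading $\nu$ by $\nu$ consecutive increments gives $d=3$. Alternatively, empty a third counter, add $\nu$ to it in one instruction, and multiply $Z$ by the appropriate prime once for each unit then removed from it. This gives the statement for $d=4$. ∎

We next describe a machine by polynomials in $\sigma\in R$ and $\xi\in R^d$. The variable $\sigma$ selects a transition, and $\xi_i=4^{-c_i}$ stores a register. Let $L_1,\dots,L_J$ be the Lagrange basis for the nodes $1,\dots,J$. Set

$$\omega(\sigma)=\prod_{j=1}^J(\sigma-j),\qquad \Omega(\sigma)=\int_0^\sigma\omega,$$

$$\lambda_i(\sigma)=\sum_j4^{-\Delta_{ji}}L_j(\sigma),\qquad \Phi(\sigma,\xi)=\frac12\sum_i\lambda_i(\sigma)\xi_i^2,$$

and $T_j=\operatorname{diag}(4^{-\Delta_{j1}},\dots,4^{-\Delta_{jd}})$. Put $\ell_{ji}(r)=2(4^qr-1)$ if $I_{ji}=\{q\}$, and $\ell_{ji}(r)=2r$ otherwise. Define

$$h(\sigma,\xi)=\xi_1^2\cdots\xi_d^2\Big(1-\omega(\sigma)^2-\sum_jL_j(\sigma)^2\sum_i\ell_{ji}(\xi_i)^{2d}\Big). \tag{2.1}$$

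**Lemma 2.2**

(a) *The set $\{h>0\}$ is bounded.*

(b) *If $j_k\in\{1,\dots,J\}$, $\xi^{k+1}=T_{j_k}\xi^k$ and $h(j_k,\xi^k)>0$ for all large $k$, then $\mathcal M$ is not mortal.*

(c) *If $\mathcal M$ is not mortal, there are $j_k\in\{1,\dots,J\}$, $\pi^k\in(0,1]^d$ and $\gamma\in(0,1)$ such that $\pi^{k+1}=T_{j_k}\pi^k$ and $h(j_k,\pi^k)\ge\gamma^{k+1}$ for all $k\ge0$.*

*Proof.* (a) If $h>0$, then $|\omega(\sigma)|<1$, which bounds $\sigma$. Since $\sum_jL_j=1$, some $|L_j(\sigma)|$ is at least $1/J$, and this bounds $\xi$.

(b) For $r\ne0$, let $c(r)$ be the integer with $\frac12<4^{c(r)}|r|\le2$. If $h(j,\xi)>0$, then $\xi_i\ne0$ and $|\ell_{ji}(\xi_i)|<1$, so $c(\xi_i)\in I_{ji}$. Also $c(4^{-\Delta}r)=c(r)+\Delta$ for integers $\Delta$. Hence the vectors $(c(\xi_i^k))_i$, for large $k$, form an infinite computation.

(c) Take an infinite computation and put $\pi_i^k=4^{-c_i^k}$. Then $|\ell_{j_ki}(\pi_i^k)|\le\frac12$, so $h(j_k,\pi^k)\ge\frac12\,16^{-\sum_ic_i^k}$. The registers grow at most linearly in $k$. ∎

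## 3 The objective function

Fix a machine $\mathcal M$ and a dimension $n\ge d+3$. Let $D=1+\max\{J+1,\deg h\}$, which exceeds the degrees of $\Omega$, $\Phi$ and $h$. Choose an even integer

$$a\ge2D+4. \tag{3.1}$$

In particular $a\ge10$. Write $x=(y,z)$, where $y=(t,s,v)\in R\times R\times R^d$ and $z\in R^{n-d-2}$. With the abbreviations $\sigma=s/t^2$ and $\xi=v/t^2$, define

$$G(y)=\frac{t^{a+1}}{a+1}+t\Big(s^{a+2}+\sum_iv_i^{a+2}\Big)+t^{2a-1}\Omega(\sigma)+t^{2a+2}\Phi(\sigma,\xi), \tag{3.2}$$

$$H(y)=\|y\|^{2a}\big(t^{2D}h(\sigma,\xi)-\|y\|^{2D+2}\big), \tag{3.3}$$

$$g(x)=G(y)+\frac13\sum_iz_i^3-z_1H(y)+\Lambda\|x\|^{3a}. \tag{3.4}$$

The positive integer $\Lambda$ is chosen below.

These are rational polynomials in $x$. Indeed, if $r\ge2D$, then $t^r$ times a monomial of degree $q<D$ in $(\sigma,\xi)$ is a monomial in $y$ of degree $r-q$, divisible by $t$. It follows that the monomials of the last two terms of (3.2) have degree at least $a+4$, and those of $H$ have degree between $2a+1$ and $3a-2$.

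Let $g_q$ be the homogeneous part of $g$ of degree $q$. Our objective function is

$$f(x)=\frac12\|x\|^2+\hat g(x),\qquad \hat g=\sum_{q\ge3}\frac{g_q}{q-2}. \tag{3.5}$$

The term containing $\Lambda$ contributes at least $\Lambda\|x\|^{3a-2}I$ to $\nabla^2\hat g$. The other terms contribute a matrix of norm at most $C(\|x\|+\|x\|^{3a-2})$, where $C$ is computable from $n$, $a$ and a bound on the coefficients. We can therefore compute $\Lambda$ so that this norm is at most $\frac12+\Lambda\|x\|^{3a-2}$ everywhere. Then $\nabla^2f\succeq\frac12I$.

Euler's identity gives $\nabla^2f(x)x-\nabla f(x)=\nabla g(x)$. Hence $N(x)=\nabla^2f(x)^{-1}\nabla g(x)$, and

$$x'=N(x)\iff x'=\Gamma(x,x'):=\nabla g(x)-\nabla^2\hat g(x)\,x'. \tag{3.6}$$

The first lemma shows that the cone

$$\mathcal C=\{x\ne0:\ \|y\|\le\|z\|\}$$

traps both exact and inexact Newton iterates.

**Lemma 3.1**

(a) *As $x\to0$, the point $N(x)=(y_+,z_+)$ satisfies $y_+=O(\|x\|^a)$ and $(z_+)_i=z_i^2+O(\|x\|^3)$.*

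(b) *If $x\in\mathcal C$ is small enough and $\|x'-N(x)\|\le\|x\|^2/(8\sqrt n)$, then $x'\in\mathcal C$ and*

$$\frac{\|x\|^2}{3\sqrt n}\le\|x'\|\le2\|x\|^2. \tag{3.7}$$

(c) *The function $f$ is admissible with $\alpha_h=a+2$.*

*Proof.* We have $N(x)=O(\|x\|^2)$, and every monomial of $g$ other than the $z_i^3/3$ has degree at least $a+1$. Thus (a) follows from (3.6).

On $\mathcal C$, the norm of the vector $(z_i^2)_i$ lies between $\|x\|^2/(2\sqrt n)$ and $\|x\|^2$. Together with (a), this gives (b).

For (c), only the lower bound in (1.2) outside $\mathcal C$ remains to be checked. There $\|x\|\le2\|y\|$. Since $a$ is even,

$$\partial_tg=t^a+s^{a+2}+\sum_iv_i^{a+2}+O(\|x\|^{a+3})$$

is at least a positive multiple of $\|x\|^{a+2}$ for small $x$. Finally, $\|N(x)\|\ge\frac12\|\nabla g(x)\|$ near $0$. ∎

The second lemma describes (3.6) near the $t$-axis.

**Lemma 3.2** *Let $C_0$ be a constant and $0<|t|\le1$. Suppose that $x=(t,s,v,z)$ and $x'=(t',s',v',z')$ satisfy*

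$$\begin{gathered}|s|,\|v\|\le C_0t^2,\qquad\|z\|\le C_0t^a,\\ |t'|\le C_0t^a,\qquad|s'|,\|v'\|\le C_0t^{2a},\qquad\|z'\|\le C_0t^{a^2}.\end{gathered} \tag{3.8}$$

*Then, with constants depending only on $f$ and $C_0$, the components of $\Gamma(x,x')$ satisfy*

$$\begin{aligned}
\Gamma_t&=t^a+R_t,&R_t&=O(|t|^{a+3}),\\
\Gamma_s&=t^{2a-3}\omega(\sigma)+R_s,&R_s&=O(|t|^{2a}),\\
\Gamma_{v_i}&=t^{2a}\lambda_i(\sigma)\xi_i+R_i,&R_i&=O(|t|^{2a+3}),\\
\Gamma_{z_1}&=z_1^2-H(y)+R_z,&R_z&=O(|t|^{3a-1}).
\end{aligned} \tag{3.9}$$

*Proof.* Give weight 1 to $t$, weight 2 to $s$ and the $v_i$, and weight $a$ to the $z_i$. A monomial of weight $r$ is $O(|t|^r)$. The four terms of (3.2) have weights $a+1$, $2a+5$, $2a-1$ and $2a+2$. All other monomials of $g$ have weight at least $3a$. Differentiating gives the first three lines of (3.9) with $\nabla g$ in place of $\Gamma$. The fourth follows from

$$\partial_{z_1}g=z_1^2-H+3a\Lambda z_1\|x\|^{3a-2}.$$

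It remains to bound $\nabla^2\hat g(x)x'$. The polynomials $g$ and $\hat g$ have the same monomials. So the four components of $\nabla\hat g$ in question have weights at least $a$, $2a-3$, $2a$ and $2a$. The operator $x'\cdot\nabla$ replaces one variable of weight $r$ by a quantity that is $O(|t|^{ar})$, and so gains a factor $O(|t|^{a-1})$. The resulting exponents are $2a-1$, $3a-4$, $3a-1$ and $3a-1$, which are at least those claimed. ∎

## 4 The convergence speed of Newton's method

**Theorem 4.1** *Let $f$ be given by (3.5).*

(i) *If $\mathcal M$ is mortal, then every Newton sequence satisfies, for all large $k$,*

$$\frac{\|x^k\|^2}{3\sqrt n}\le\|x^{k+1}\|\le2\|x^k\|^2. \tag{4.1}$$

(ii) *If $\mathcal M$ is not mortal, then there is a Newton sequence with $\|x^{k+1}\|/\|x^k\|^a\to1$.*

*Proof of (i).* If a sufficiently small iterate lies in $\mathcal C$, then Lemma 3.1(b) gives (4.1) from that point on. Suppose instead that $x^k\notin\mathcal C$ for all large $k$. We shall show that $\mathcal M$ is not mortal. Throughout, $k$ is large.

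Put $\rho_k=\|y^k\|$, so that $\|z^k\|<\rho_k$. By Lemma 3.1(a), $\|x^{k+1}\|\le2\rho_{k+1}=O(\rho_k^a)$. Write $H_1=H$ and $H_i=0$ for $i\ge2$. Apart from the diagonal term $2z_i^k$, the $z_i$-row of $\nabla^2\hat g(x^k)$ is $O(\rho_k^{2a})$. That row of (3.6) therefore gives

$$(z_i^k)^2=H_i(y^k)+O\big(\|z^{k+1}\|+\rho_k^{3a-1}\big). \tag{4.2}$$

Since $H(y^k)=O(\rho_k^{2a})$, we first obtain $z^k=O(\rho_k^{a/2})$. At the next index this says $z^{k+1}=O(\rho_k^{a^2/2})=O(\rho_k^{3a})$. Substituting into (4.2) again yields

$$z^k=O(\rho_k^a),\qquad H(y^k)\ge-O(\rho_k^{3a-1}).$$

Divide the last inequality by $\rho_k^{2a}$ and use $a-1>2D+2$. By (3.3), the polynomial $t^{2D}h(\sigma,\xi)$ is at least $\frac12\rho_k^{2D+2}$ at $y^k$. This polynomial is divisible by $t$, so $t_k\ne0$ and

$$h(\sigma_k,\xi^k)\ge\tfrac12t_k^2. \tag{4.3}$$

By Lemma 2.2(a), the sequence $(\sigma_k,\xi^k)$ is bounded. Hence $\rho_k=O(|t_k|)$, and the pairs $(x^k,x^{k+1})$ satisfy (3.8) with a single constant. Lemma 3.2 gives

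$$t_{k+1}=t_k^a\big(1+O(|t_k|^3)\big),\qquad\omega(\sigma_k)=O(|t_k|^3),\qquad\xi_i^{k+1}=\lambda_i(\sigma_k)\xi_i^k+O(|t_k|^3).$$

The roots of $\omega$ are simple, so $\sigma_k=j_k+O(|t_k|^3)$ for some $j_k\in\{1,\dots,J\}$. It follows that

$$\xi^{k+1}=T_{j_k}\xi^k+\varepsilon^k,\qquad\varepsilon^k=O(|t_k|^3).$$

We remove these errors by setting

$$\bar\xi^k=\xi^k+\sum_{i\ge k}(T_{j_i}\cdots T_{j_k})^{-1}\varepsilon^i.$$

There are finitely many matrices $T_j^{-1}$, and $t_{i+1}/t_i\to0$. So the series converges and its sum is $O(|t_k|^3)$. By construction $\bar\xi^{k+1}=T_{j_k}\bar\xi^k$. By (4.3),

$$h(j_k,\bar\xi^k)\ge\tfrac12t_k^2-O(|t_k|^3)>0.$$

Lemma 2.2(b) shows that $\mathcal M$ is not mortal.

*Proof of (ii).* Take $j_k,\pi^k,\gamma$ from Lemma 2.2(c). Let $0<\tau_0\le\gamma^2$ be small and put $\tau_k=\tau_0^{a^k}$. Since $a^k\ge k+1$, we have $h(j_k,\pi^k)\ge\sqrt{\tau_k}$. Let $X_k$ be the set of points with

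$$\tfrac12\tau_k\le t\le2\tau_k,\qquad|\sigma-j_k|\le\tau_k^2,\qquad\|\xi-\pi^k\|_\infty\le\tau_k,$$

$$0\le z_1\le\tau_k^a,\qquad z_i=0\quad(i\ge2).$$

This is a compact box in the coordinates $(t,\sigma,\xi,z_1)$. We claim that

$$X_{k+1}\subset N(X_k)\qquad\text{for all }k\ge0. \tag{4.4}$$

Fix $x'\in X_{k+1}$ and write $\tau=\tau_k$. For $x\in X_k$, condition (3.8) holds. Its constant, and all constants below, are independent of $k$, $x$, $x'$ and $\tau_0$.

For $i\ge2$, the $z_i$-row of (3.6) holds automatically, because $z_i=z_i'=0$ and no monomial of $g$ has degree exactly one in $z_i$. By (3.9), the other rows hold if

$$\begin{aligned}
t&=(t'-R_t)^{1/a},&\qquad\sigma&=j_k+\frac{s'-R_s}{t^{2a-3}\prod_{j\ne j_k}(\sigma-j)},\\[2pt]
\xi_i&=\frac{v_i'-R_i}{(t'-R_t)^2\lambda_i(\sigma)},&z_1&=\big(H(y)+z_1'-R_z\big)^{1/2}.
\end{aligned} \tag{4.5}$$

The remainders are continuous functions of $x$. We check that, for small $\tau_0$, the right-hand sides map the box into itself.

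- We have $t'-R_t\in[\tau^a/4,\,4\tau^a]$, so the value for $t$ lies in $[\tau/2,\,2\tau]$.
- We have $s'-R_s=O(\tau^{2a})$, so the value for $\sigma$ is $j_k+O(\tau^3)$.
- Since $v_i'=t'^2\xi_i'$, the value for $\xi_i$ is $\pi_i^{k+1}/\lambda_i(j_k)+O(\tau^2)=\pi_i^k+O(\tau^2)$.
- We have $H(y)=\|y\|^{2a}t^{2D}\big(h(j_k,\pi^k)+O(\tau)\big)$. Hence $H(y)\ge\tau^{2a+2D+1}$ and $H(y)=O(\tau^{2a+2D})$. Also $z_1'-R_z=O(\tau^{3a-1})$, and $3a-1\ge2a+2D+3$. So the square root is defined and lies in $[0,\tau^a]$.

Brouwer's fixed point theorem now gives a solution of (4.5) in $X_k$. This proves (4.4).

By (4.4), the nested compact sets $\{x\in X_0:N^i(x)\in X_i\text{ for all }i\le k\}$ are nonempty. A point of their intersection generates a Newton sequence with $x^k\in X_k$ for all $k$. Along it $\|x^k\|/t_k\to1$, and (3.9) gives $t_{k+1}/t_k^a\to1$. ∎

**Theorem 4.2** *Fix $n\ge6$. Deciding whether all Newton sequences of an admissible $f$ on $R^n$ have Q-order 2 is $\Pi^0_2$-complete. Deciding whether they are all precisely quadratically convergent, in the sense that $\liminf\|x^{k+1}\|/\|x^k\|^2>0$, is $\Pi_2^0$-hard.*

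*Proof.* The function (3.5) is computable from $\mathcal M$. Both hardness statements therefore follow from Lemma 2.1 with $d=3$, Lemma 3.1(c) and Theorem 4.1.

For membership in $\Pi_2^0$, use Tarski's procedure to find a rational $\delta_0\in(0,\frac12]$ such that $N(x)\ne0$ whenever $0<\|x\|\le\delta_0$. A Newton sequence of Q-order greater than 2 exists if and only if there are rationals $\beta>2$ and $\delta>0$ such that, for every $k$, the set

$$\{x:\ \delta\le\|x\|\le\delta_0,\ \ \|N^{i+1}(x)\|\le\|N^i(x)\|^\beta\ \text{ for }0\le i<k\}$$

is nonempty. For necessity, take a tail of the sequence. For sufficiency, intersect these nested compact sets. Nonemptiness of each set is decidable by [12], so the negation of this condition is $\Pi^0_2$. ∎

## 5 Efficiency comparison

We first recall the algorithm and the cost model of [13]. An exact Newton step costs $Q_N=n^3/6+3n^2/2-2n/3$ multiplicative operations. One PCG subiteration costs $Q(n)Q_N$, where $Q(n)=(2n^2+6n+2)/Q_N$. For $\alpha\ge2$ and $K\in\mathbb N$, put

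$$\varphi(\alpha,m)=\lfloor\alpha^m(\alpha-1)\rfloor+1,\qquad u(K;n,\alpha)=\frac{1+Q(n)\sum_{m=1}^K\varphi(\alpha,m)}{1+K}.$$

Let $u^*(n,\alpha)$ be the minimum over $K$, and let $K^*(n,\alpha)$ be the smallest minimizer. We use this definition of $K^*$ directly. The monotone expression for it in [13, Theorem 2.1] has exceptions, such as $K^*(120,2.3)=1$ and $K^*(120,2.31)=2$.

Three elementary facts will be used.

- Since $u(0;n,\alpha)=1$ and $u(K;n,\alpha)\ge2^KQ(n)/(K+1)$ for $K\ge1$, we have $K^*(n,\alpha)\le\bar p$ for some $\bar p$ depending only on $n$. Consequently $u^*(n,\cdot)$ is nondecreasing and is constant on a right neighborhood of each point.
- Taking $K=\lfloor\log_2n\rfloor$ shows that $u^*(n,2)=O(1/\ln n)$.
- We have $K^*=0$ if and only if $\varphi(\alpha,1)Q(n)\ge1$. For $n\le30$ this holds for every $\alpha\ge2$. For $n\ge31$ it holds exactly when $\alpha\ge b_0$, where $b_0=b_0(n)>2$ solves $b_0(b_0-1)=\lceil1/Q(n)\rceil-1$.

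**Algorithm** ([13]). Repeat the following cycle, starting from the current point $x^{(0)}$. Stop if a gradient vanishes.

*Step 1.* Compute $x^{(1)}=N(x^{(0)})$ by Cholesky factorization. Set

$$\bar\alpha=\max\Big\{2,\ \frac{\ln\|\nabla f(x^{(1)})\|}{\ln\|x^{(1)}-x^{(0)}\|}\Big\},\qquad p=K^*(n,\bar\alpha). \tag{5.1}$$

*Step 2.* For $m=1,\dots,p$, obtain $x^{(m+1)}$ by applying PCG to the Newton equation at $x^{(m)}$. Start from zero, precondition with $\nabla^2f(x^{(0)})$, and perform $l_m=\varphi(\bar\alpha,m)$ subiterations. An earlier exit is allowed only if the residual norm is at most $\|\nabla f(x^{(m)})\|^{1+l_m/\bar\alpha^m}$.

*Step 3.* Begin the next cycle at $x^{(p+1)}$.

In [13] the termination parameter $l_m/\bar\alpha^m$ is specified, but the test itself is not written out. Step 2 uses it as the usual forcing exponent. The proofs below hold whether or not the early exit is taken.

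**Definition 5.1** (Cost ratio [3, 13]). The relative cost of a cycle is its cost divided by $(p+1)Q_N$. The cost ratio $\eta(f)$ is the supremum, over all infinite runs converging to $x^*$, of the upper limit of the relative costs of the cycles.

The relative cost of a cycle is at most $u^*(n,\bar\alpha)\le1$, and it equals 1 if $p=0$. For admissible $f$, the quotient in (5.1) has the form

$$\frac{\ln\|x^{(1)}\|+o(1)}{\ln\|x^{(0)}\|+o(1)}\qquad(x^{(0)}\to0). \tag{5.2}$$

Hence $\limsup\bar\alpha\le\alpha_h$ along every convergent run, which gives (1.3) for these functions.

**Theorem 5.1** *Let $n\ge\max\{31,d+3\}$, and let $f$ be given by (3.5) with $a>b_0(n)$.*

(i) *If $\mathcal M$ is mortal, then $\eta(f)\le u^*(n,2)<1$. Moreover, every infinite run of the algorithm converging to $0$ eventually satisfies (4.1).*

(ii) *If $\mathcal M$ is not mortal, then $\eta(f)=1$.*

*Proof.* (i) Consider an infinite run converging to $0$. Infinitely many of its cycles have $p\ge1$. Otherwise its tail would be a Newton sequence, and Theorem 4.1(i) with (5.2) would give $\bar\alpha\to2<b_0$, which forces $p\ge1$.

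Take a late cycle with $p\ge1$ and put $r=\|x^{(0)}\|$. Then $2\le\bar\alpha<b_0$, and (5.1) gives

$$\|x^{(1)}\|\ge\tfrac12r^{\bar\alpha}\ge\tfrac12r^{b_0}.$$

By Lemma 3.1(a), the $y$-component of $x^{(1)}$ is $O(r^a)$. Since $a>b_0$, it follows that $x^{(1)}\in\mathcal C$.

We show that the PCG steps remain in $\mathcal C$. By the definition of $\varphi$,

$$l_m/\bar\alpha^m\ge\max\{\bar\alpha-1,\ (2^m+1)/\bar\alpha^m\}.$$

The right-hand side is continuous in $\bar\alpha$ and greater than 1 on $[2,b_0]$. Since $m\le\bar p$, there is $\epsilon>0$, depending only on $n$, with $l_m\ge(1+\epsilon)\bar\alpha^m$. The numbers $l_m$ are also bounded in terms of $n$.

Suppose that, for some $m\le p$,

$$x^{(m)}\in\mathcal C,\qquad\|x^{(m)}\|\le r,\qquad r^{\bar\alpha^m}=O(\|x^{(m)}\|). \tag{5.3}$$

This holds for $m=1$. The Hessians at $x^{(0)}$ and $x^{(m)}$ are both $I+O(r)$, so the preconditioned system has condition number $\kappa=1+O(r)$. After $l$ subiterations, PCG has multiplied the energy norm of the error by at most $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^l$ (see [6]). The residual after $l_m$ subiterations is therefore

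$$O(r^{l_m}\|x^{(m)}\|)=O(\|x^{(m)}\|^{2+\epsilon}).$$

An early exit gives the same final bound. Hence $x^{(m+1)}=N(x^{(m)})+O(\|x^{(m)}\|^{2+\epsilon})$. By Lemma 3.1(b), this step satisfies (3.7) and ends in $\mathcal C$. Since $2\bar\alpha^m\le\bar\alpha^{m+1}$, statement (5.3) holds for $m+1$.

The cycle thus ends in $\mathcal C$. The exact step of the next cycle satisfies (3.7), so by (5.2) that cycle also has $p\ge1$, and the argument repeats. All subsequent steps satisfy (4.1), and $\bar\alpha\to2$. Since $\bar\alpha\ge2$, we eventually have $u^*(n,\bar\alpha)=u^*(n,2)$. This proves (i).

(ii) Along the sequence of Theorem 4.1(ii), the quotient (5.2) tends to $a>b_0$. Start the algorithm at a sufficiently late term of that sequence. Every cycle then has $p=0$ and relative cost 1. ∎

**Theorem 5.2** *Let $S\subset\mathbb N$ be any $\Pi_2^0$ set and let $n\ge31$. There are rational polynomials $F_0,F_1$ on $R^n$ such that the functions*

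$$f_\nu=F_0+4^{-\nu}F_1,\qquad\nu\in\mathbb N,$$

*are admissible with a common exponent $\alpha_h$, and*

$$\eta(f_\nu)\le u^*(n,2)\quad\text{if }\nu\in S,\qquad\quad\eta(f_\nu)=1\quad\text{if }\nu\notin S.$$

*There is $n_0$, depending only on $S$, such that for $n\ge n_0$ one can take $\alpha_h\le b_0(n)+4$.*

*Proof.* Use the machines of Lemma 2.1 with $d=4$. The polynomials $\Omega$ and $h$ and the integer $D$ do not depend on $\nu$, while $\Phi$ is affine in $4^{-\nu}$. Let $a$ be the least even integer with $a\ge2D+4$ and $a>b_0(n)$. The coefficients are bounded uniformly in $\nu$, so one value of $\Lambda$ serves for all $\nu$. Then (3.5) has the stated form, and Lemma 3.1(c) and Theorem 5.1 apply.

Since $b_0(n)\to\infty$ and $D$ does not depend on $n$, we have $b_0(n)\ge2D+4$ for large $n$. In that case $a\le b_0(n)+2$, so $\alpha_h=a+2\le b_0(n)+4$. ∎

We regard a sufficient condition as *verifiable* if the polynomials satisfying it form a recursively enumerable class. This covers every condition that has finite, mechanically checkable certificates.

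**Corollary 5.3** *Let $n\ge31$, and let $f_\nu$ be the family of Theorem 5.2 for a $\Pi_2^0$-complete set $S$.*

(a) *No algorithm computes $\eta(f_\nu)$ for all $\nu$ with error less than $\frac12\big(1-u^*(n,2)\big)$.*

(b) *Every verifiable sufficient condition for $\eta<1$ fails for infinitely many $f_\nu$ with $\eta(f_\nu)\le u^*(n,2)$.*

(c) *Every computable rational upper bound for $\eta(f_\nu)$ is at least 1 for infinitely many $\nu$ with $\eta(f_\nu)\le u^*(n,2)$.*

*Proof.* An algorithm as in (a) would decide $S$. In (b), the indices that satisfy the condition form a recursively enumerable subset of $S$. If it omitted only finitely many elements of $S$, then $S$ would be recursively enumerable. For (c), apply (b) to the condition that the bound is less than 1. ∎

Thus the hypothesis $\alpha_h<b_0$ of [13] is sufficient for a saving but not necessary, and no verifiable hypothesis is both. The gap that cannot be resolved is large. For $n=1000$ one has $u^*(n,2)\le u(4;n,2)<0.28$, so no algorithm can distinguish a saving of more than 72% on every infinite convergent run from the existence of a run with no saving at all.

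The fast sequences of Theorem 4.1 start from specially chosen points, and we make no undecidability claim for random starting points. We have not tried to minimize the degree $3a$ or the number $n_0$. Whether Theorem 4.2 holds for $2\le n\le5$ is left open.
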